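# From optimal score estimation to suboptimal score matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models learn scores by minimizing the denoising score matching loss over a hypothesis class. Dou, Kotekal, Xu and Zhou found the minimax rate of score estimation for $\alpha$-Hölder densities bounded below on a cube, and attained it with kernel estimators. We show that score matching at the given noise level cannot always attain this rate, whatever hypothesis class and penalty are used.

On an explicit range of low noise levels $t$, the best risk of any such minimizer has exact order
$$n^{-\frac{2(\alpha-1)}{2\alpha+d}}+\sqrt t\,(nt)^{-\frac{2(\alpha-1)}{2\alpha-2+d}}.$$
The first term is the minimax rate. The second comes from the boundary and can be polynomially larger. In dimension one this happens whenever $\alpha>(3+\sqrt{10})/2$. The gap persists for a one-parameter family of smooth densities. It disappears when a single model is trained on all noise levels.

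The lower bound moves the data distribution around a closed loop and uses the fact that the expected optimal training loss must return to its starting value.

## 1 Introduction

The sharp theory of score estimation in [1] rests on kernel methods. Scores used in practice are trained by empirical risk minimization. It is natural to expect that a good architecture and regularizer would let training match the kernel estimator. We prove that this expectation fails in the model of [1], and we determine by how much.

### 1.1 Background on score matching

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $Q=[-1,1]^d$. Write $\varphi_t$ for the $N(0,tI_d)$ density, $p_f=\varphi_t*f$, and $s_f=\nabla\log p_f$. The risk of an estimator $\hat s$ is $\mathbb E\int|\hat s-s_f|^2p_f$. The denoising loss [2, 3] of a vector field $s$ is
$$\ell_t(s;x)=\mathbb E\,\big|s(x+\sqrt t\,\xi)+\xi/\sqrt t\big|^2,\qquad \xi\sim N(0,I_d).$$

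**Definition.** An estimator $\hat s$ is a *score matching estimator at level $t$* if there are a set $\mathcal S$ of measurable vector fields and a function $\mathrm{pen}:\mathcal S\to[0,\infty)$, neither depending on the data, such that $\hat s\in\mathcal S$ minimizes
$$\frac1n\sum_{i=1}^n\ell_t(s;X_i)+\mathrm{pen}(s)\tag{1}$$
over $\mathcal S$ to within $1/n$.

No convexity, regularity or complexity condition is imposed. The class and penalty may depend on $n$, $t$ and the statistical model.

### 1.2 Related work

Upper bounds for empirical score matching go back to [4, 5]. Bonis, Pham Ngoc and Tran [6] show that penalized score matching without added noise attains $n^{-2(\alpha-1)/(2\alpha+d)}$ on the torus. Miyatake [7] obtains optimal density estimation from Fourier classes, also on the torus.

The closest negative results concern particular classes. Koehler, Heckett and Risteski [8] treat exponential families with poor isoperimetry, [9] treats Gaussian mixtures, and [7] treats polynomials of growing degree. They leave open whether another class or penalty would do better. It is also known that the noiseless loss needs modification at a boundary [10, 11]. The denoising loss needs no such modification to be unbiased, up to an additive constant, for the score error.

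Benefits of several noise levels in parametric models appear in [9, 12, 13]. In regression, lower bounds for whole families of penalties are known under separability [14] or convexity [15].

Our loop argument is a statistical version of cyclic monotonicity [16], which characterizes implementable rules in mechanism design [17]. The corresponding symmetry constraint on penalized least squares appears in [18].

### 1.3 Main contributions

Fix $d\ge1$, $\alpha>1$, $L>0$ and $0<c_-<2^{-d}<c_+$. As in [1], let $\mathcal F_\alpha$ consist of the densities on $Q$ with $c_-\le f\le c_+$ whose derivatives of order $\lfloor\alpha\rfloor$ are Hölder with exponent $\alpha-\lfloor\alpha\rfloor$ and constant $L$. Implied constants depend only on these parameters. Put
$$\beta=\alpha-1,\qquad h_*=n^{-1/(2\alpha+d)},\qquad t_*=h_*^2,\qquad r_n=h_*^{2\beta}.$$
By [1], the minimax risk over $\mathcal F_\alpha$ has order $r_n$ for $t\le t_*$.

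Let $\mathcal R_{\rm SM}(n,t)$ be the infimum of the worst-case risk over score matching estimators at level $t$. Define
$$B_n(t)=\sqrt t\,(nt)^{-\frac{2\beta}{2\beta+d}},\qquad t_0=n^{-\frac{2(2\alpha+d)}{(d+2)(2\alpha+d)-2d}}.$$
The level $t_0$ is polynomially smaller than $t_*$. Our main result is that, for a small constant $c>0$,
$$\boxed{\ \mathcal R_{\rm SM}(n,t)\asymp r_n+B_n(t)\qquad\text{for }t_0\le t\le ct_*.\ }\tag{2}$$

**Remark 1.** For $d=1$ and $\alpha>(3+\sqrt{10})/2$, the best score matching risk at $t_0$ has order $n^{-(4\alpha-1)/(6\alpha+1)}$. As $\alpha\to\infty$, this exponent tends to $2/3$, while the minimax exponent tends to $1$.

**Remark 2.** A central observation of [1] is that the jump of $f$ at $\partial Q$ costs nothing, because the score is self-normalized. By (2), no score matching estimator fully exploits this. The extra term is the rate of $\beta$-smooth regression with noise variance $1/t$, multiplied by the volume $\sqrt t$ of the boundary layer.

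**Remark 3.** Training one model on all noise levels restores the rate $r_n$ (Theorem 4). Sharing a model across levels can therefore improve polynomially on every way of fitting (1) one level at a time.

## 2 Methodology

Write $\sigma=\sqrt t$ and $v_f=\nabla\log f$ on $Q$, and let $u$ be the uniform density. Let $\mathcal G\subset\mathcal F_\alpha$ be an $h_*^\alpha$-net in supremum norm with $\log|\mathcal G|\lesssim h_*^{-d}$ [19].

### 2.1 A single noise level

The optimal class smooths candidate scores more heavily near the boundary. It is built from two linear operators.

The first linearizes the score. Let $\pi_y$ be the probability measure on $Q$ with density proportional to $\varphi_t(y-x)$, and let $m(y)$ be its mean. It is a product measure. With one-dimensional Gaussian densities, set
$$\tau_i(x,y)=\frac{\int_{x_i}^1(z-m_i(y))\varphi_t(z-y_i)\,dz}{t\,\varphi_t(x_i-y_i)},\qquad (Aw)_i(y)=\pi_y(\tau_iw_i).$$

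The second is a polynomial smoother. Let $L_j$ be the orthonormal polynomials for the weight $1-z^2$ on $[-1,1]$. For a bandwidth function $h:Q\to(0,1]$, define
$$k(x,z)=\prod_{i=1}^d(1-z_i^2)_+\sum_{j\le\lfloor\beta\rfloor}L_j(x_i)L_j(z_i),$$
$$K_hv(x)=\int_Qv\big(x+h(x)(z-x)\big)k(x,z)\,dz.$$
This operator reproduces polynomials of degree at most $\lfloor\beta\rfloor$.

Let $\Delta(x)=\operatorname{dist}(x,\partial Q)$, and choose
$$\rho_0=\sqrt{t\vee n^{-1}},\qquad \rho(x)=(\Delta(x)\vee\rho_0)\wedge h_*,\qquad h(x)=(n\rho(x)^2)^{-1/(2\beta+d)}.$$
Put $K=\eta K_h$, where $\eta=1$ if $t\ge1/n$ and $\eta=1\wedge(\Delta/\rho_0)$ otherwise. The hypothesis class is
$$\mathcal S_t=\{s_g-A(v_g-Kv_g):g\in\mathcal G\}.\tag{3}$$

### 2.2 Pooling noise levels

Choose $\hat g\in\mathcal G$ to minimize the improper integral
$$\int_0^\infty\frac1n\sum_{i=1}^n\big[\ell_t(s_g;X_i)-\ell_t(s_u;X_i)\big]\,dt,\tag{4}$$
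where both scores are taken at level $t$. The subtracted term does not depend on $g$ and makes the integral converge. Use $s_{\hat g}$ at every level.

## 3 Main results

### 3.1 Score matching upper bound

**Theorem 1.** For $0<t\le ct_*$, the unpenalized minimizer over (3) has worst-case risk $\lesssim r_n+B_n(t\vee n^{-1})$. If $\alpha\le2+d/2$, this is $O(r_n)$.

At extremely low noise, an irregular class can imitate maximum likelihood. Any lower bound exceeding $r_n$ must therefore restrict $t$ from below.

**Proposition 1.** If $0<t\le n^{-10}$, then $\mathcal R_{\rm SM}(n,t)\lesssim r_n$.

### 3.2 Score matching lower bound

**Theorem 2.** For $t_0\le t\le ct_*$, every score matching estimator at level $t$ satisfies
$$\sup_{f\in\mathcal F_\alpha}\mathbb E\int|\hat s-s_f|^2p_f\gtrsim r_n+B_n(t).$$

**Corollary 1.** If
$$\alpha>\alpha_d:=1+\tfrac d2+\tfrac12\sqrt{2d^2+4d+4},$$
then $\mathcal R_{\rm SM}(n,t_0)/r_n$ grows as a positive power of $n$.

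*Proof.* With $D=2\alpha+d$, the exponents of $1/n$ in $B_n(t_0)$ and $r_n$ are
$$\frac{(d+1)D-d(d+2)}{(d+2)D-2d}\qquad\text{and}\qquad\frac{D-d-2}{D}.$$
The first is smaller when $D^2-4(d+1)D+2d(d+2)>0$, which holds for $\alpha>\alpha_d$. ∎

The obstruction does not require a nonparametric model.

**Theorem 3.** There is a fixed $a\in C^\infty(Q)$ with the following property. Over the densities $\{u+\vartheta a:0\le\vartheta\le1\}$, and for $n^{-2/(d+2)}\le t\le c$, the minimax risk is $O(1/n)$. Every score matching estimator at level $t$ has worst-case risk $\gtrsim1/(n\sqrt t)$ over this family.

### 3.3 Pooling noise levels

**Theorem 4.** The estimator defined by (4) has worst-case risk $\lesssim r_n$ at every $t\in(0,1]$.

This follows from the known relation between integrated score matching and likelihood [20, 13]. We include a proof for our setting.

## 4 Proof sketch

This section explains the ideas. The complete proofs are in the appendices.

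### 4.1 Upper bound

Changing the log-gradient of a candidate by a smooth field $w$ changes its loss by a function of variance roughly
$$\int_Q|\nabla w|^2+t^{-1}\int_{\Delta\le\sigma}|w|^2.$$
The second term is absent on the torus. The bandwidth $h(x)$ balances this variance against bias, and the resulting risk is $\int_Qh(x)^{2\beta}dx$.

### 4.2 Lower bound

Consider the expected optimal value of (1) as a function of the data density. The objective is linear in the empirical measure. So the derivative of this function in a given direction is approximately the loss of $\hat s$ integrated against that direction.

We use two directions in a cube of side $h$ touching the boundary. The first is a smooth tilt $a$. The second is a spike $b$ of width $\sigma$, too small to detect reliably from $n$ observations.

An accurate estimator must follow $a$, and it remains close to the unspiked score when $b$ is added. The derivative along $a$ then barely depends on $b$. The derivative along $b$ depends strongly on $a$, because the tilt changes the loss in the boundary layer. Mixed derivatives must agree, so the estimator cannot be too accurate.

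The rigorous proof replaces derivatives by one-sided inequalities around a rectangle. Removing training points creates an overfitting term, which is controlled when $t\ge t_0$.

## 5 Discussion

For $\alpha>2+d/2$, we do not determine $\mathcal R_{\rm SM}$ throughout $n^{-10}<t<t_0$. In particular, we do not know whether score matching is optimal at every low noise level when $2+d/2<\alpha\le\alpha_d$.

The lower bound concerns minimizers of (1). It does not cover data-dependent classes or penalties, reweighted losses, losses built from finitely many noise draws, or training stopped far from the minimum.

Finally, the extra error does not affect the total variation guarantee of [1]. Since $B_n(t\vee n^{-1})\le h_*^{2\alpha}/\sqrt t$ for $t\le t_*$, its time integral is negligible compared with $h_*^{2\alpha}$. It matters when the score or denoiser at a given level is itself the target.

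## A Proof details for the upper bounds

### A.1 Basic settings

Assume $t\le1$ unless stated otherwise, and write $\varphi=\varphi_t$. Functions on $Q$ are extended by zero, but their derivatives are taken inside $Q$. The norms $\|\cdot\|_p$ are Lebesgue norms. For a measure or density $\nu$, write $\nu(g)=\int g\,d\nu$. The empirical measure is $\mu_n$.

For $E\subset Q$, let
$$P_E=\varphi*1_E,\qquad\langle e,e'\rangle_E=\int e\cdot e'\,P_E,$$
with norm $\|\cdot\|_E$. We drop the subscript when $E=Q$. Since $p_f\asymp P$, the risk is comparable to $\mathbb E\|\hat s-s_f\|^2$. By Fubini, $\int P(y)\pi_y(g)\,dy=\int_Qg$.

With $X\sim\pi_y$, define
$$Tg(y)=t^{-1}\operatorname{Cov}_y(X,g(X)),\qquad T^*e(x)=t^{-1}\int e(y)\cdot(x-m(y))\varphi(y-x)\,dy\quad(x\in Q).$$
Then $\int_Qg\,T^*e=\langle Tg,e\rangle$. Differentiation gives
$$s_u(y)=(m(y)-y)/t,\qquad e_f:=s_f-s_u=Tf/\pi(f).$$
For $\|e\|<\infty$, expanding the square gives
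$$G_e:=\ell_t(s_u;\cdot)-\ell_t(s_u+e;\cdot)=2T^*e-\varphi*|e|^2,\qquad f(G_e)=\int\big(|e_f|^2-|e-e_f|^2\big)p_f.\tag{5}$$

The fields $v_f$, for $f\in\mathcal F_\alpha$, are uniformly bounded and uniformly $\beta$-smooth. Taylor's theorem, together with equivalence of norms on polynomials over cubes of side comparable to $h_*$, gives
$$|K_hv_f-v_f|\lesssim h^\beta,\qquad\|v_f-v_g\|_2\lesssim\|f-g\|_2/h_*+h_*^\beta.\tag{6}$$

The integral kernel of $K_h$ is $h(x)^{-d}k(x,x+(z-x)/h(x))$. It is supported on $|z-x|\lesssim h(x)$ and is $O(h^{-d})$. Its $x$-gradient is $O(h^{-d-1}(1+|\nabla h|))$.

### A.2 Some useful lemmas

**Lemma 1.** Let $x\in Q$ and $y\in\mathbb R^d$.

(a) $\operatorname{Var}_y(g)\le t\,\pi_y|\nabla g|^2$, $\ \pi_y|X-m(y)|^4\lesssim t^2$, and $|m(y)-x|\lesssim\sigma+|y-x|$.

(b) $0\le\tau_i\le1$, and $T_ig=\pi(\tau_i\partial_ig)$ if $g$ is Lipschitz in $x_i$. Moreover,
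$$\int(1-\tau_i(x,y))\varphi(y-x)\,dy\lesssim t/(1-|x_i|)^2.$$

(c) $|Aw|\le\pi|w|$, $\ \|Aw\|\le\|w\|_2$, $\ \|T^*e\|_2\le\|e\|/\sigma$, and $\|T^*e\|_\infty\lesssim\|e\|_\infty/\sigma$.

*Proof.* (a) The first bound is the Brascamp–Lieb inequality [21] for a Gaussian restricted to a convex set. Applying it to $X_i$ and $(X_i-m_i)^2$ gives the second. It also shows that $\nabla m=\operatorname{Cov}_y(X)/t$ has norm at most one. Since $P\gtrsim1$ on $Q$, we have $|m(x)-x|\lesssim\sigma$. The third bound follows.

(b) By the product structure, take $d=1$. The numerator of $\tau$ is proportional to $\operatorname{Cov}_y(X,1_{X>x})\ge0$. Integration by parts gives the formula for $T$. Evaluating the integral that defines $\tau$ gives
$$(1-\tau)\varphi(y-x)=\pi_y(X<x)\varphi(y-1)+\pi_y(X>x)\varphi(y+1)\ge0.$$
By (a) and Markov's inequality, $\pi_y(X<x)\lesssim(t+(y-1)^2)/(1-x)^2$. The other probability is symmetric. Now integrate over $y$.

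(c) The bounds on $A$ follow from (b) and Jensen's inequality. By (a), $|Tg|^2\le\pi(g^2)/t$, so $\|Tg\|\le\|g\|_2/\sigma$. Duality gives the third bound. The fourth follows from the last part of (a). ∎

The next lemma is a form of the self-normalization found in [1].

**Lemma 2.** Let $U_f=e_f-Av_f$. For $f,g\in\mathcal F_\alpha$,
$$\|U_f\|_\infty\lesssim\sigma,\qquad\|U_f-U_g\|\lesssim\sigma\|v_f-v_g\|_2,\qquad\|e_f-e_g\|\lesssim\|v_f-v_g\|_2.$$

*Proof.* Let $\pi^F\propto e^F\pi$, with covariance $\operatorname{Cov}^F$. Then $e_f=(\pi^{\log f}(X)-m)/t$. Put $H=\log(f/g)$ and $F_\lambda=\log g+\lambda H$. Since $A\nabla H=TH$,
$$U_f-U_g=t^{-1}\int_0^1\big[\operatorname{Cov}^{F_\lambda}(X,H)-\operatorname{Cov}^0(X,H)\big]d\lambda.$$
The derivative of $\operatorname{Cov}^{\xi F_\lambda}(X,H)$ in $\xi\in[0,1]$ is the centered mixed third moment of $X$, $F_\lambda$ and $H$. All these measures are comparable to $\pi$, and $F_\lambda$ is uniformly Lipschitz. Hölder's inequality with exponents $4,4,2$ and Lemma 1(a) bound that moment by $C\sigma^3(\pi|\nabla H|^2)^{1/2}$. Hence
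$$|U_f-U_g|\lesssim\sigma(\pi|v_f-v_g|^2)^{1/2}.$$
Taking $g=u$ gives the first claim. Integrating and using Lemma 1(c) gives the others. ∎

**Lemma 3.** For a Lipschitz field $w$ on $Q$, put
$$[w]^2=\|\nabla w\|_2^2+t^{-1}\int_{\Delta\le\sigma}|w|^2.$$
Then $\|Aw-w\|\lesssim\sigma[w]$ and $\|T^*Aw\|_2\lesssim[w]$.

*Proof.* The field $w_0=(1\wedge(\Delta/\sigma))w$ is Lipschitz on $\mathbb R^d$. It satisfies $\|w-w_0\|_2\le\sigma[w]$ and $\|\nabla w_0\|_2\lesssim[w]$. Hardy's inequality along coordinate lines gives
$$\int_Q\frac{|w_0|^2}{(1-|x_i|)^2}\lesssim[w]^2.\tag{7}$$
By Jensen's inequality,
$$\|\pi w_0-w_0\|^2\le\iint|w_0(x)-w_0(y)|^2\varphi(y-x)\,dx\,dy\lesssim t[w]^2.$$
Lemma 1(b) and (7) give $\|Aw_0-\pi w_0\|^2\lesssim t[w]^2$. Thus $\|Aw-w_0\|\lesssim\sigma[w]$. This proves the first claim, and Lemma 1(c) gives $\|T^*(Aw-w_0)\|_2\lesssim[w]$.

Integration by parts gives
$$T^*w_0=-\varphi*(\operatorname{div}w_0+s_u\cdot w_0).\tag{8}$$
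On $Q$ we have $|s_{u,i}(y)|\lesssim\sigma^{-1}e^{-(1-|y_i|)^2/(2t)}\lesssim(1-|y_i|)^{-1}$. So (7) gives $\|T^*w_0\|_2\lesssim[w]$. ∎

**Lemma 4.** For $f,g\in\mathcal F_\alpha$, $v=v_f-v_g$ and a constant bandwidth $l\in[\sigma,1]$,
$$\|e_f-e_g-v\|\lesssim l^\beta+\sqrt{\sigma/l}\,\|v\|_2.$$
Consequently $\|v\|_2\lesssim\|e_f-e_g\|+\sigma^\beta$ when $t$ is below a small constant.

*Proof.* Let $w=K_lv$. By (6), $\|w-v\|_2\lesssim l^\beta$. The kernel bounds give
$$|w(x)|^2+l^2|\nabla w(x)|^2\lesssim l^{-d}\int_{|z-x|\le Cl}|v(z)|^2dz.$$
Integrating over $Q$ and over $\{\Delta\le\sigma\}$ yields $t[w]^2\lesssim(\sigma/l)\|v\|_2^2$. Lemmas 2 and 3 now give the first claim. For the second, use $\|v\|\gtrsim\|v\|_2$ and take $l$ to be a large multiple of $\sigma$. ∎

Fix $f\in\mathcal F_\alpha$, and choose $g_0\in\mathcal G$ with $\|g_0-f\|_\infty\le h_*^\alpha$.

**Lemma 5.** (a) If $\|\psi_g\|_\infty\lesssim1$ for $g\in\mathcal G$, then
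$$W=\max_{g\in\mathcal G}\frac{|(\mu_n-f)(\psi_g)|}{\|\psi_g\|_2+h_*^\alpha}\qquad\text{satisfies}\qquad\mathbb EW^2\lesssim h_*^{2\alpha}.$$

(b) There is a random variable $W'$ with $\mathbb EW'^2\lesssim r_n$ such that $\|v_g-v_f\|_2\le W'$ for every $g\in\mathcal G$ with $\mu_n(\log g)\ge\mu_n(\log g_0)-C/n$.

*Proof.* The normalized functions in (a) have variance $O(1)$ and are $O(h_*^{-\alpha})$. Bernstein's inequality and a union bound give $\mathbb EW^2\lesssim q+h_*^{-2\alpha}q^2$, where $q=(1+\log|\mathcal G|)/n\lesssim h_*^{2\alpha}$.

For (b), take $\psi_g=\log(g/g_0)$. Since $f(\log(f/g))\asymp\|f-g\|_2^2$, the assumed inequality implies
$$\|f-g\|_2^2\lesssim h_*^{2\alpha}+W(\|f-g\|_2+h_*^\alpha).$$
Thus $\|f-g\|_2\lesssim W+h_*^\alpha$. Apply (6). ∎

### A.3 Proof of Theorem 1

Put $\varepsilon^2=r_n+B_n(\rho_0^2)$. Integrating over the distance to the boundary gives
$$\int_Qh^{2\beta}\lesssim r_n+B_n(\rho_0^2)+\int_{\rho_0}^{h_*}(nz^2)^{-2\beta/(2\beta+d)}dz\lesssim\varepsilon^2.\tag{9}$$
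Indeed, the last integral is $O(B_n(\rho_0^2))$ if $\beta>d/2$. Otherwise it is $O(h_*r_n\log n)$.

**Bias.** Write the candidates in (3) as $s_u+e[g]$, where $e[g]=AKv_g+U_g$. These fields $e[g]$ are uniformly bounded. By (6) and (9),
$$\|e[g]-e_g\|\le\|Kv_g-v_g\|_2\lesssim\varepsilon.\tag{10}$$
When $t<1/n$, the cutoff $\eta$ adds $O(\rho_0)$ to the squared bias. This is allowed because $\rho_0=B_n(1/n)$.

**Fluctuations.** Let $D_g=\|v_g-v_{g_0}\|_2$. By (5),
$$G_{e[g]}-G_{e[g_0]}=2T^*AK(v_g-v_{g_0})+\psi_g,$$
where
$$\psi_g=2T^*(U_g-U_{g_0})-\varphi*(|e[g]|^2-|e[g_0]|^2).$$
Lemmas 1(c) and 2, with (10), give $\|\psi_g\|_\infty\lesssim1$ and $\|\psi_g\|_2\lesssim D_g+\varepsilon$. Lemma 5(a) therefore controls this term.

For the linear term, note that $\rho\le h$, $|\nabla h|\lesssim h/\rho$ and $|\nabla\eta|\le1/\rho$. The kernel of $K$ thus has gradient $O(h^{-d}/\rho)$. Also $\eta/\sigma\le1/\rho$ on $\{\Delta\le\sigma\}$. For an orthonormal basis $(w_k)$ of $L^2(Q;\mathbb R^d)$, Lemma 3 and Parseval's identity give
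$$\mathbb E\sup_{\|v\|_2\le1}|(\mu_n-f)(T^*AKv)|^2\lesssim\frac1n\sum_k[Kw_k]^2\lesssim\int_Q\frac{dx}{nh^d\rho^2}=\int_Qh^{2\beta}\lesssim\varepsilon^2.$$
Hence there is $W$ with $\mathbb EW^2\lesssim\varepsilon^2$ such that
$$|(\mu_n-f)(G_{e[g]}-G_{e[g_0]})|\le W(D_g+\varepsilon)\qquad\text{for all }g\in\mathcal G.$$

**Conclusion.** Let $\hat g$ be the selected index and $Y=\|e[\hat g]-e_f\|$. By (6), (10) and Lemma 2, $\|e[g_0]-e_f\|\lesssim\varepsilon$. Lemma 4 gives $D_{\hat g}\lesssim Y+\varepsilon$. Optimality of $\hat g$ and (5) now give
$$Y^2\lesssim\varepsilon^2+W(Y+\varepsilon),$$
so $\mathbb EY^2\lesssim\varepsilon^2$.

Finally, $B_n$ is monotone, with $B_n(1/n)=n^{-1/2}$ and $B_n(t_*)=h_*r_n$. Both values are at most $r_n$ when $\alpha\le2+d/2$. ∎

### A.4 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Fix $x$ in the interior of $Q$. For all $t>0$, let
$$J(t)=\big(\varphi_t*\log(p_g/p_u)\big)(x).$$
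The heat equation gives $\partial_t\log p_g=\frac12(\operatorname{div}s_g+|s_g|^2)$. Integrating by parts as in (8),
$$J'(t)=\varphi_t*\big(\operatorname{div}e_g+s_u\cdot e_g+\tfrac12|e_g|^2\big)(x)=-\tfrac12G_{e_g}(x).$$
We have $p_g/p_u=2^d\pi(g)$. For fixed $\xi$, the measure $\pi_{x+\sqrt t\xi}$ tends to the point mass at $x$ as $t\to0$, and to $u$ as $t\to\infty$. Bounded convergence gives
$$\int_0^\infty G_{e_g}(x)\,dt=2\log(2^dg(x)).$$
Thus (4) is maximum likelihood over $\mathcal G$. Apply Lemmas 5(b) and 2. ∎

*Proof of Proposition 1.* Partition $Q$ into cells of side $2n^{-2}$. On the cell with center $z$, set
$$e_g^\sharp(y)=v_g(z)-\tfrac n2(y_1-z_1)\log g(z)\,(1,0,\dots,0).$$
Use the class $\{s_u+e_g^\sharp:g\in\mathcal G\}$ without a penalty. The fields $e_g^\sharp$ are uniformly bounded, and
$$\|e_g^\sharp-v_g\|_\infty\lesssim n^{-2(\beta\wedge1)}+n^{-1}\lesssim h_*^\beta.$$

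With probability $1-O(1/n)$, every observation is at least $n^{-4}$ from the cell walls. At such a point $x$, we may compute $T^*e_g^\sharp(x)$ by replacing $e_g^\sharp$ with its affine extension and dropping the term containing $s_u$. Gaussian tails bound the error by $Cn\sigma^{-1}e^{-c'n^{-8}/t}\lesssim1$. Hence
$$G_{e_g^\sharp}(x)=n\log g(x)+O(1).$$
On this event the selected $g$ maximizes $\mu_n(\log g)$ to within $C/n$, so Lemma 5(b) applies. Lemma 4, with $g=u$ and $l=h_*$, gives $\|e_f-v_f\|\lesssim h_*^\beta$. Off the event the loss is $O(1)$. The risk is therefore $O(r_n)$. ∎

## B Proof details for the lower bounds

### B.1 Construction

We choose a small constant $\kappa$ and then a large constant $C_0$. In Lemmas 6–8 and Proposition 2, implied constants do not depend on either. Let $h$ now be a number satisfying
$$C_0\sigma\le h\le1,\qquad h^2\le n\sigma^{d+2},\qquad nth^{2d}\ge1.\tag{11}$$
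Set
$$\delta=\kappa(nth^d)^{-1/2}\le\kappa h^{d/2},\qquad Z=\delta\sqrt{\sigma h},\qquad\Gamma=\delta h^{d/2}=\frac{\kappa}{\sigma\sqrt n}.$$

Fix smooth functions $\chi_0,\chi_1$ on $[0,1]$ as follows.

- $\chi_0$ vanishes near $0$, has integral zero, and satisfies $\chi_0'(1)=1$.
- $\chi_1\ge0$ vanishes near both endpoints, has integral one, and is positive on $[1/4,3/4]$.

Extend both by zero. Take $M=\lfloor1/h\rfloor^{d-1}$ cubes $E_j=z_j+[0,h]^d\subset Q$ with disjoint interiors and $z_{j,1}=1-h$. With $\xi=(x-z_j)/h$, define on $Q$
$$\Psi_j=\prod_{i\ge2}\chi_1(\xi_i),\qquad a_j=\delta h\,\chi_0(\xi_1)\Psi_j,\qquad b_j=Z\Big(1_{\{x_1>1-\sigma\}}-\frac\sigma h\chi_1(\xi_1)\Big)\Psi_j.$$
Both $a_j$ and $b_j$ have integral zero and are supported in $E_j$. They satisfy
$$\begin{gathered}\|a_j\|_\infty+\|b_j\|_\infty\lesssim\delta h,\qquad\|\nabla a_j\|_\infty\lesssim\delta,\\ \|a_j\|_2\lesssim h\Gamma,\qquad\|\nabla a_j\|_2\lesssim\Gamma,\qquad\|b_j\|_2\lesssim\sigma\Gamma\le n^{-1/2}.\end{gathered}\tag{12}$$

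For $\theta\in[0,1]^M$, let $f_\theta=u+\sum_j\theta_ja_j$ and $e_\theta=e_{f_\theta}$. For small $\kappa$, both $f_\theta$ and $f_\theta+b_j$ are densities between $u/2$ and $2u$. By Lemma 1(b), $\|e_\theta\|_\infty\lesssim\delta$.

**Proposition 2.** Under (11), every score matching estimator $s_u+\hat e$ at level $t$ satisfies
$$\sup_\theta\mathbb E_{f_\theta}\|\hat e-e_\theta\|^2\gtrsim\sigma\delta^2.$$

The densities $f_\theta+b_j$ are only tools in the proof. No accuracy is assumed under them.

### B.2 Localization and reduction

**Lemma 6.** Let $E\subset Q$ be a cube of side at least $\sigma$, and suppose $\|e\|_\infty\lesssim1$. For $x\in E$, put
$$\zeta_x(y)=\Big(\frac{x-m(y)}t-e(y)\Big)\frac{\varphi(y-x)}{P_E(y)}.$$
Then, for $\|z\|<\infty$,
$$G_{e+z}(x)-G_e(x)=2\langle z,\zeta_x\rangle_E-(\varphi*|z|^2)(x),\qquad\|\zeta_x\|_E^2\lesssim\sigma^{-d-2}.\tag{13}$$
For $\gamma$ supported in $E$, the field $\gamma(\zeta)=\int\gamma(x)\zeta_x\,dx$ satisfies $\|\gamma(\zeta)\|_E\lesssim\|\gamma\|_2/\sigma$. If $\gamma$ is also Lipschitz on $Q$, then $\|\gamma(\zeta)\|_E\lesssim\|\gamma\|_2+\|\nabla\gamma\|_2$.

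*Proof.* The identity follows from (5). Integrating over the part of $E$ within distance $\sigma$ of $x$ gives
$$P_E(y)\gtrsim\sigma^de^{-|y-x|/\sigma}\varphi(y-x).$$
By Lemma 1(a), the bracket in $\zeta_x$ is $O(\sigma^{-1}(1+|y-x|/\sigma))$. These two bounds give the norm estimate in (13).

By Cauchy–Schwarz,
$$P_E(y)|\gamma(\zeta)(y)|^2\lesssim t^{-1}\int\gamma(x)^2(1+|y-x|/\sigma)^2\varphi(y-x)\,dx.$$
Integrating in $y$ gives the first bound on $\gamma(\zeta)$. For the second, Lemma 1(b) gives
$$P_E|\gamma(\zeta)|=|P\,T\gamma-e\,(\varphi*\gamma)|\lesssim\varphi*(|\nabla\gamma|+|\gamma|).$$
Apply Cauchy–Schwarz in the same way. ∎

**Reduction to a bounded class.** Identify each candidate $s_u+e$ with $e$. Choose $R\asymp\delta$ such that $\|e_\theta\|\le R/2$ for all $\theta$. Let $\mathcal S'$ be the set of candidates with $\|e\|\le R$. If $\mathcal S'$ is empty, the squared error is at least $R^2/4$ and Proposition 2 holds. Otherwise define
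$$V=\sup_{e\in\mathcal S'}\{\mu_n(G_e)-\mathrm{pen}(e)\},\qquad\Phi(f)=\mathbb E_fV.$$

Each $G_e$ is continuous in the interior of $Q$, by dominated convergence. There the supremum equals one over a countable subfamily. Hence $V$ is measurable and admits a measurable $1/n$-maximizer.

Lemma 6, with $E=Q$ and $e=0$, bounds $V$ above. Any fixed candidate gives an integrable lower bound. Thus $\Phi(f)$ is finite for bounded densities $f$.

Whenever $\|\hat e\|>R$, replace $\hat e$ by a $1/n$-maximizer in $\mathcal S'$. This multiplies $\|\hat e-e_\theta\|$ by at most three. We may therefore assume that $\hat e\in\mathcal S'$ and that it attains $V$ to within $1/n$. Put
$$\varepsilon_j(\theta)^2=\mathbb E_{f_\theta}\|\hat e-e_\theta\|_{E_j}^2.$$

### B.3 One step of the loop

Fix $j$, and drop it from $a_j,b_j,E_j,\Psi_j$.

**Lemma 7.** Let $f\in\{f_\theta,f_\theta+b\}$ and $\gamma\in\{\lambda a,\lambda b\}$, where $0<|\lambda|\le1$ and $f+\gamma\ge0$. Then
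$$\Phi(f+\gamma)-\Phi(f)\ge\gamma(G_{e_\theta})-C|\lambda|\Gamma\varepsilon_j(\theta)-1/n.$$

*Proof.* **Coupling.** Let $\gamma_\pm$ be the positive and negative parts of $\gamma$. Set $\omega=\gamma_-/f\le1$ and $\nu=\gamma_+/\int\gamma_+$. Draw a sample from $f$. Independently for each $i$, replace $X_i$ with probability $\omega(X_i)$ by a fresh draw from $\nu$.

The new sample is i.i.d. from $f+\gamma$. Given the old sample, the expected change in the empirical measure is
$$\hat\gamma=\mu_n(\omega)\nu-\omega\mu_n,\qquad\text{and}\qquad\mathbb E_f\hat\gamma=\gamma.$$
The old $\hat e$ is a candidate for the new sample, with the same penalty. Therefore
$$\Phi(f+\gamma)-\Phi(f)\ge\mathbb E_f\hat\gamma(G_{\hat e})-1/n.$$

Apply (13) with $e=e_\theta$ and $z=\hat e-e_\theta$. The removed points contribute nonnegatively to the quadratic term. The added points satisfy
$$\nu(\varphi*|z|^2)\le\|\nu\|_\infty\|z\|_E^2\le2R\|\nu\|_\infty\|z\|_E.$$
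Consequently
$$\mathbb E_f\hat\gamma(G_{\hat e})\ge\gamma(G_{e_\theta})-2\,\mathbb E_f[\|z\|_EN],\qquad N=\|\hat\gamma(\zeta)\|_E+R\,\mu_n(\omega)\|\nu\|_\infty.$$

**Change of measure.** Let $w=f/f_\theta-1$ and $q=f_\theta(w^2)$. By (12), $q\lesssim1/n$. The function $\tilde f=(1+w)f/(1+q)$ is a uniformly bounded density. Cauchy–Schwarz under $f_\theta$, with likelihood ratio $\prod_i(1+w(X_i))$, gives
$$\mathbb E_f[\|z\|_EN]\le\varepsilon_j(\theta)\,(1+q)^{n/2}\,(\mathbb E_{\tilde f}N^2)^{1/2}.$$
It remains to show that $\mathbb E_{\tilde f}N^2\lesssim\lambda^2\Gamma^2$.

**Mean of $\hat\gamma(\zeta)$.** We have
$$\mathbb E_{\tilde f}\hat\gamma=\frac{\gamma+\tilde\gamma}{1+q},\qquad\tilde\gamma=\Big(\int w\gamma_-\Big)\nu-w\gamma_-.$$
Since $\|\gamma_-\|_2\|\nu\|_2\le\|\gamma\|_\infty$,
$$\|\tilde\gamma\|_2\le2\|\gamma\|_\infty\|w\|_2\lesssim|\lambda|\sigma\Gamma.$$
Use the Lipschitz bound in Lemma 6 for $a$, and the other bound for $b$ and $\tilde\gamma$. By (12), $\|\mathbb E_{\tilde f}\hat\gamma(\zeta)\|_E\lesssim|\lambda|\Gamma$.

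**Variance of $\hat\gamma(\zeta)$.** This field is the average of the i.i.d. vectors $\omega(X_i)(\nu(\zeta)-\zeta_{X_i})$. By (13), (12) and (11), its variance in $\|\cdot\|_E$ is at most
$$\frac{C\|\gamma\|_2^2}{n\sigma^{d+2}}\lesssim\lambda^2\Gamma^2\frac{h^2}{n\sigma^{d+2}}\le\lambda^2\Gamma^2.$$

**Second term of $N$.** The construction and (11) give $\|\gamma\|_1/\|\gamma\|_\infty\gtrsim\sigma^d\ge1/n$. Hence
$$\mathbb E_{\tilde f}\mu_n(\omega)^2\lesssim\|\gamma\|_1^2+\|\gamma\|_\infty\|\gamma\|_1/n\lesssim\|\gamma\|_1^2.$$
Also $\|\nu\|_\infty\le2\|\gamma\|_\infty/\|\gamma\|_1$. The second moment of this term is therefore at most
$$CR^2\|\gamma\|_\infty^2\lesssim\lambda^2\delta^4\le\lambda^2\Gamma^2,$$
where we used $\delta\le h^{d/2}$. ∎

### B.4 The boundary interaction

Fix all coordinates of $\theta$ except $\theta_j$. Let $f^0,f^1$ be the densities at $\theta_j=0,1$, with fields $e^0,e^1$. Put $H=G_{e^1}-G_{e^0}$.

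**Lemma 8.** For small $\kappa$ and large $C_0$,
$$|a(H)|\lesssim\Gamma^2,\qquad b(H)\gtrsim\delta Zh^{d-1}=\Gamma^2\sqrt{\sigma/h}.$$

*Proof.* Uniformly on $\mathbb R^d$,
$$e^1-e^0=\frac{Ta}{\pi(f^1)}-\frac{Tf^0\,\pi(a)}{\pi(f^0)\pi(f^1)}=2^dTa+O(\delta^2h).$$
For bounded $\gamma$, (5) gives
$$\gamma(H)=2\langle T\gamma,e^1-e^0\rangle+O(\delta^2\|\gamma\|_1).$$
Since $\int P|Ta|\le\|\nabla a\|_1\lesssim\delta h^d$, the first claim follows.

Write $b=b^{(1)}-b^{(2)}$, where $b^{(1)}=Z1_{\{x_1>1-\sigma\}}\Psi$. By Lemma 1(b),
$$\int P|Tb^{(2)}|+\sum_{i\ge2}\int P|T_ib^{(1)}|\lesssim Z\sigma h^{d-2}.$$
The remaining component is
$$\Lambda(y):=P(y)T_1b^{(1)}(y)=t^{-1}\int b^{(1)}(x)(x_1-m_1(y))\varphi(y-x)\,dx.$$
It is nonnegative, because $b^{(1)}$ is nondecreasing in $x_1$ on $Q$. For $x$ in the support of $b^{(1)}$, Lemma 1(a) gives $1-m_1(y)\lesssim\sigma+|y-x|$. Using that lemma once more,
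$$\int\Lambda\lesssim Zh^{d-1},\qquad\int(1-m_1)\Lambda\lesssim Z\sigma h^{d-1}.$$

Throughout $Q$ we have $\partial_1a=\delta\Psi+O(\delta(1-x_1)/h)$. Lemma 1(b) and the product structure give
$$T_1a=\delta\,\pi(\Psi)\operatorname{Var}(X_1)/t+O(\delta(1-m_1)/h),$$
where $X_1$ now denotes the first coordinate of $X\sim\pi_y$. Combining these estimates,
$$\begin{aligned}b(H)={}&\frac{2^{d+1}\delta Z}{t^2}\int P\,\pi(\Psi)^2\operatorname{Cov}\big(X_1,1_{\{X_1>1-\sigma\}}\big)\operatorname{Var}(X_1)\,dy\\&+O\big(\delta Zh^{d-1}(\delta h+\sigma/h)\big).\end{aligned}$$

The integrand is nonnegative. Restrict it to $y_1\in[1-\sigma,1]$, with the other coordinates in the middle thirds of the sides of $E$. This region has volume comparable to $\sigma h^{d-1}$. On it, $P\gtrsim1$ and $\pi(\Psi)\gtrsim1$.

Moreover, the density of $X_1$ is $\gtrsim1/\sigma$ on $[1-2\sigma,1]$. The covariance is therefore $\gtrsim\sigma$, and the variance is $\gtrsim t$. So the main term is $\gtrsim\delta Zh^{d-1}$. It dominates the error, since $\delta h+\sigma/h\le\kappa+1/C_0$. ∎

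### B.5 Closing the loop

*Proof of Proposition 2.* Let $J=\lceil C_1\sqrt{h/\sigma}\rceil$ for a large constant $C_1$. Keep the other coordinates fixed. Write $f_k$, $G_k$ and $\epsilon_k$ for $f_\theta$, $G_{e_\theta}$ and $\varepsilon_j(\theta)$ at $\theta_j=k/J$. Apply Lemma 7 to the $2J+2$ steps of the loop
$$f_0\to f_1\to\cdots\to f_J\to f_J+b\to f_{J-1}+b\to\cdots\to f_0+b\to f_0.$$
The increments of $\Phi$ sum to zero. The main terms on the right sum to
$$\frac1J\sum_{k=0}^{J-1}a(G_k)+b(G_J)-\frac1J\sum_{k=1}^Ja(G_k)-b(G_0)=b(H)-\frac{a(H)}J.$$
Therefore
$$b(H)-\frac{a(H)}J-\frac{2J+2}n\le C\Gamma\Big(\epsilon_0+\epsilon_J+\frac1J\sum_{k=0}^J\epsilon_k\Big).$$

By Lemma 8, a large $C_1$ makes $|a(H)|/J\le b(H)/4$. The ratio of $(2J+2)/n$ to $\Gamma^2\sqrt{\sigma/h}$ is $O(C_1\sigma h/\kappa^2)$. A large $C_0$ therefore makes this term at most $b(H)/4$ as well.

Let $\Pi$ put mass $1/4$ on each of $0$ and $1$, and spread mass $1/2$ uniformly over $\{0,1/J,\dots,1\}$. We have shown that
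$$\int\varepsilon_j(\theta)\,\Pi(d\theta_j)\gtrsim\Gamma\sqrt{\sigma/h}$$
for every $j$ and every value of the other coordinates. Apply Jensen's inequality, average over those coordinates, and use $\sum_jP_{E_j}\le P$. This gives
$$\int\mathbb E_{f_\theta}\|\hat e-e_\theta\|^2\,\Pi^{\otimes M}(d\theta)\gtrsim M\Gamma^2\sigma/h\asymp\sigma\delta^2.\qquad∎$$

*Proof of Theorem 2.* The bound $r_n$ holds for all estimators by [1]. It also follows from Lemma 4 applied to the standard Fano family for gradient estimation, since $\sigma^\beta\le c^{\beta/2}h_*^\beta$.

If $\beta\le d/2$, then $B_n(t)\le B_n(t_*)\le r_n$, and we are done. Otherwise take $h=(nt)^{-1/(2\beta+d)}$. We check (11).

- The condition $t\ge t_0$ is equivalent to $h^2\le n\sigma^{d+2}$. As $\sigma\le1$, it forces $nt\ge1$, and hence $h\le1$.
- The condition $t\le ct_*$ gives $h\ge C_0\sigma$ when $c$ is small.
- Since $\beta>d/2$, we have $nth^{2d}=h^{d-2\beta}\ge1$.

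Here $\delta=\kappa h^\beta$. Each $a_j$ is thus a fixed smooth profile with width $h$ and height $\kappa h^\alpha$, so $f_\theta\in\mathcal F_\alpha$ for small $\kappa$. Proposition 2 gives risk $\gtrsim\sigma h^{2\beta}=B_n(t)$. ∎

*Proof of Theorem 3.* Take $h=1$, so that $M=1$, and let $a=\kappa\chi_0(\xi_1)\Psi_1$. The stated range of $t$ implies (11). The densities in Proposition 2 are $u+\vartheta a$ with $0\le\vartheta\le(nt)^{-1/2}\le1$. The lower bound is therefore $\sigma\delta^2\asymp1/(n\sqrt t)$.

For the upper bound, clip the unbiased estimator $\mu_n(a)/\|a\|_2^2$ of $\vartheta$ to $[0,1]$. Its mean squared error is $O(1/n)$. The family lies in $\mathcal F_2$ for small $\kappa$, so Lemma 2 gives the same bound for the plug-in score. ∎
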